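# Solving Imperfect Information Games in $\tilde O(\sqrt{|\mathcal I|}/\epsilon)$ Traversals with Instant Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) solves an imperfect information game by traversing its tree many times while storing a few numbers per action. In the worst case, the known guarantees for such methods need a number of traversals at least linear in the number $|\mathcal I|$ of information sets. We propose a method with instant updates that finds an $\epsilon$-Nash equilibrium in $\tilde O(\sqrt{|\mathcal I|}/\epsilon)$ traversals of any two-player zero-sum perfect-recall game, whatever its depth. The method is deterministic, has closed-form updates, and uses the memory of CFR up to a constant factor. Its error after $T$ traversals is $\tilde O(W/T)$, where $W$ is a new parameter called the width, and every game has $W\le4\sqrt{|\mathcal I|}$. We also prove that the rate $W/T$ is optimal up to logarithmic factors. The lower bound allows arbitrary updates during a traversal and nearly quadratic memory.

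## 1. Introduction

Imperfect information games (IIGs) model decisions made without knowing what the opponent has seen or done. Large two-player zero-sum IIGs are usually solved by iterative methods. Each iteration traverses the game tree and updates a few tables, which have one entry for each action at each information set. The tables can be far smaller than the payoff matrix, so the main cost is the number of traversals.

CFR (Zinkevich et al., 2007) has error $O(|\mathcal I|\sqrt{|A|/T})$ after $T$ iterations, where $|A|$ bounds the number of actions. CFR+ (Tammelin, 2014) and discounted CFR (Brown & Sandholm, 2019) are faster in practice and have similar guarantees. First-order methods achieve a $1/T$ rate (Hoda et al., 2010). The best general bound we know for them is $O(\ln|\mathcal P|/T)$, where $\mathcal P$ is the set of reduced pure strategies (Farina et al., 2022; Fan et al., 2024). Since $\ln|\mathcal P|$ can be proportional to $|\mathcal I|$, this bound can still need order $|\mathcal I|$ iterations for constant accuracy. Fan et al. (2024) show that such a dependence is essentially unavoidable for a learner facing an adversary. For matrix games, Karmarkar et al. (2026) obtain the faster rate $\tilde O(T^{-3/2})$.

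Li et al. (2019) introduced instant updates, in which an information set changes its strategy before reporting a value to its parent. Their aim was a lower convergence bound with the memory of CFR. Their bound subtracts the smallest one-step improvement from the CFR bound. That improvement can be zero, so two questions remain. How much faster can a method with instant updates be, and what limits all such methods?

In this paper, we address both questions with one parameter, the width $W$. Let $n$ be the size of one table.

- A coupled form of instant CFR has error $O(W\log^3n/T)$ and stores $O(n)$ numbers (Theorems 1 and 3).
- Every game has $W\le4\sqrt{|\mathcal I|}$ (Theorem 2). This improves the worst-case dependence of the iteration count on game size from linear to a square root.
- No solver that reads the payoffs in depth-first order with $n^{2-\gamma}$ bits of memory can guarantee error $o(W/T)$, whatever it computes between two leaves (Theorem 4).

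Several ingredients come from earlier work. Regularizers that couple the two players are due to Sherman (2017). Boob et al. (2019) used an entropic form for packing and covering programs, and Jambulapati & Tian (2023) removed the inner loop for box-simplex games. Our bottom-up step is the dilated entropy step of Hoda et al. (2010), which Liu et al. (2022) related to CFR. We also use optimism (Rakhlin & Sridharan, 2013) and balanced strategies (Farina et al., 2020; Bai et al., 2022). The lower bound combines the refereed binary search of Feige & Kilian (1997) with a multiparty form of hidden pointer chasing (Assadi et al., 2019). The width, its square-root bound and the matching rates are the new results.

## 2. Background and Notation

### 2.1. Notations in Extensive-Form Game

We consider a finite zero-sum game with perfect recall, players $0$ and $1$, and chance. The set of histories is $H$ and the set of leaves is $Z$. Payoffs satisfy $u_0(z)=-u_1(z)\in[-1,1]$. The product of the chance probabilities on the path to $h$ is $c(h)$. The information sets of both players form $\mathcal I\neq\emptyset$, and $A(I)$ is the action set at $I$.

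A **sequence** of a player is her empty sequence or a pair $Ia$ with $a\in A(I)$. The two players have $n$ sequences in total. We write $\alpha_i(h)$ for the last sequence of player $i$ on the path to $h$. By perfect recall, all histories in an information set $I$ have the same last sequence $p(I)$ of the acting player. Let $\mathrm{ch}(\alpha)=\{I:p(I)=\alpha\}$.

### 2.2. Definition of Strategy and Nash Equilibrium

A behavior profile $\sigma$ defines a **plan** $x\in[0,1]^n$, equal to $1$ on the empty sequences, with $x_{Ia}=x_{p(I)}\sigma(a|I)$. The plans form a polytope $X=X_0\times X_1$. For $x,y\in X$,

$$\sum_{z}c(z)\,x_{\alpha_0(z)}\,y_{\alpha_1(z)}=1.\tag{1}$$

For an information set $I$ and a sequence $\alpha$ of player $i$, define

$$\pi_I(x)=\sum_{h\in I}c(h)x_{\alpha_{-i}(h)},\qquad k_\alpha(x)=\sum_{z:\alpha_i(z)=\alpha}c(z)x_{\alpha_{-i}(z)},$$

$$g_\alpha(x)=\sum_{z:\alpha_i(z)=\alpha}c(z)u_i(z)x_{\alpha_{-i}(z)}.$$

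Thus $\pi_I$ is the counterfactual reach probability. After $Ia$, the game either ends or reaches a next information set of the same player, so

$$k_{Ia}(x)=\pi_I(x)-\sum_{J\in\mathrm{ch}(Ia)}\pi_J(x).\tag{2}$$

The map $g$ is linear, and $\langle g(x),x\rangle=0$. The **gap** of $x$ is $\mathrm{gap}(x)=\max_{y\in X}\langle g(x),y\rangle$, which is twice its exploitability. A plan with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium, and its payoff is within $\epsilon$ of the game value.

Let $\varphi(p)=p\ln p-p$ and $\mathrm{kl}(p,q)=p\ln(p/q)-p+q$, with $0\ln0=0$. We use the elementary facts

$$\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2,\qquad (p-q)\ln\frac q{q'}=\mathrm{kl}(p,q')-\mathrm{kl}(p,q)-\mathrm{kl}(q,q').\tag{3}$$

Products, quotients and logarithms of vectors are taken coordinatewise.

## 3. Method and Theory

This section defines the width and the method. We then prove the convergence bound, bound the width of every game, and count the memory.

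### 3.1. Coupled Instant Counterfactual Regret Minimization

Each leaf $z$ has two sequences, $\alpha_0(z)$ and $\alpha_1(z)$. An **orientation** calls one of them the leader $\ell(z)$ and the other the follower $f(z)$. Different leaves may be led by different players. A **load** for the orientation is a vector $w\ge0$ such that

$$\sum_{z:\ell(z)=\alpha}c(z)\,x_{f(z)}\le w_\alpha\qquad\text{for all sequences }\alpha\text{ and all }x\in X.\tag{4}$$

The **width** of this choice is $W=\max_{x\in X}\langle w,x\rangle$, and the width of the game is the smallest such value. It does not depend on the payoffs, and it is at least $1$ by (1).

Fix an orientation and a load. From the bottom up, define

$$\beta_I=\max_{a\in A(I)}\Big(w_{Ia}+\frac1n+\sum_{J\in\mathrm{ch}(Ia)}\beta_J\Big),\qquad \omega_{Ia}=\beta_I-\sum_{J\in\mathrm{ch}(Ia)}\beta_J,\tag{5}$$

and let $\omega=w$ on the empty sequences. Then $\omega_{Ia}\ge w_{Ia}+1/n$. The sum $\sum_{I,a}\omega_{Ia}x_{Ia}$ telescopes to the sum of $\beta_I$ over the players' first information sets. By backward induction, this equals $\max_{y\in X}\sum_{I,a}(w_{Ia}+1/n)y_{Ia}$. Hence

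$$\langle\omega,x\rangle\text{ is constant on }X\text{ and is at most }W+1.\tag{6}$$

Set $\Gamma=2\ln n+4$ and $\lambda=144\Gamma^2+1$. The regularizer is

$$r(x)=\sum_zc(z)\,x_{\ell(z)}\,\varphi(x_{f(z)})+(\lambda+1)\sum_\alpha\omega_\alpha\varphi(x_\alpha).\tag{7}$$

At each leaf, the follower is regularized in proportion to the leader's current reach. By (1), this part stays small however large the game is. Only the leaders need fixed weights, and the width measures their cost.

The initial strategy $\sigma^0(a|I)$ is proportional to the number $n(Ia)$ of sequences that extend $Ia$, including $Ia$ itself. Induction from the root gives $x^0_\alpha\ge n(\alpha)/n\ge1/n$. The cumulative values are $G^0=\nabla r(x^0)$ and $G^t=G^{t-1}+g(x^t)$ for $t\ge1$.

Iteration $t=0,1,\dots$ traverses the tree once to compute

$$v=G^t+g(x^t)-\nabla r(x^t),\qquad \tau_I=\pi_I(x^t)+\lambda\beta_I.\tag{8}$$

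It then processes each player's information sets from the bottom up:

$$s(a|I)=v_{Ia}+\sum_{J\in\mathrm{ch}(Ia)}s(J),\qquad \sigma^{t+1}(a|I)\propto\sigma^t(a|I)\,e^{s(a|I)/\tau_I},\tag{9}$$

$$s(I)=\sum_a\sigma^{t+1}(a|I)\Big(s(a|I)-\tau_I\ln\frac{\sigma^{t+1}(a|I)}{\sigma^t(a|I)}\Big).\tag{10}$$

Equation (10) is the instant update: the parent receives the value of the new strategy, less a charge for changing it. The output is the usual average strategy, with plan $\bar x^T=\frac1T\sum_{t=1}^Tx^t$. We call the method **coupled ICFR**. All its iterates are strictly positive.

### 3.2. Theoretical Analysis of Coupled ICFR

The convergence bound needs two lemmas. The first shows that instant updates solve a global equation exactly. Let $\kappa(x)=k(x)+\lambda\omega$.

**Lemma 1.** *In iteration $t$, for all $y,y'\in X$,*
$$\big\langle v-\kappa(x^t)\ln(x^{t+1}/x^t),\,y-y'\big\rangle=0.$$

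**Proof.** Let $\Lambda=\ln(x^{t+1}/x^t)$ and $d=y-y'$. By (9), the bracket in (10) is the same for every action, so it equals $s(I)$. Therefore
$$\tau_I(\Lambda_{Ia}-\Lambda_{p(I)})=v_{Ia}+\sum_{J\in\mathrm{ch}(Ia)}s(J)-s(I).$$
Multiply by $d_{Ia}$ and sum over $I$ and $a$. We have $\sum_ad_{Ia}=d_{p(I)}$, and $d$ vanishes on the empty sequences. On the right, the $s$ terms cancel and leave $\langle v,d\rangle$. On the left, the coefficient of $\Lambda_{Ia}d_{Ia}$ is $\tau_I-\sum_{J\in\mathrm{ch}(Ia)}\tau_J$. This is $\kappa_{Ia}(x^t)$ by (2) and (5). ■

The second lemma controls the error caused by computing (8) at the old plan. For positive $x',x\in X$ and any $y\in X$, define

$$D(y,x)=r(y)-r(x)-\langle\nabla r(x),y-x\rangle,$$

$$e(x',x)=\nabla r(x)-\nabla r(x')-\kappa(x')\ln(x/x')-g(x)+g(x'),$$

$$\Psi(y,x)=\frac14\sum_zc(z)\,x_{\ell(z)}\big(\sqrt{y_{f(z)}}-\sqrt{x_{f(z)}}\big)^2+\frac{\lambda+1}2\sum_\alpha\omega_\alpha\,\mathrm{kl}(y_\alpha,x_\alpha).$$

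**Lemma 2.** $D(y,x)+\langle e(x',x),y-x\rangle\ge\Psi(y,x)-\Psi(x,x')$.

**Proof.** *Step 1: expansion.* Fix a leaf $z$. Let $l_0,l_1,l_2$ be the coordinates of $x',x,y$ at $\ell(z)$, and let $f_0,f_1,f_2$ be their coordinates at $f(z)$. Write $\varphi_j=\varphi(f_j)$, and let $u$ be the leading player's payoff at $z$. Apart from the factor $c(z)$, the leaf contributes

- $l_1\mathrm{kl}(f_2,f_1)+(l_2-l_1)(\varphi_2-\varphi_1)$ to $D(y,x)$;
- $\varphi_1-\varphi_0-u(f_1-f_0)-f_0\ln(l_1/l_0)$ to $e_{\ell(z)}$;
- $(l_1-l_0)(\ln f_1+u)$ to $e_{f(z)}$.

The terms involving $\omega$ contribute $(\lambda+1)\sum_\alpha\omega_\alpha\mathrm{kl}(y_\alpha,x_\alpha)$ to $D$ and $\omega\ln(x/x')$ to $e$. Since $(f_2-f_1)\ln f_1=\varphi_2-\varphi_1-\mathrm{kl}(f_2,f_1)$, the left side of the lemma equals

$$\sum_zc(z)\big[l_0\mathrm{kl}(f_2,f_1)+E_z\big]+\sum_\alpha\Big[(\lambda+1)\omega_\alpha\mathrm{kl}(y_\alpha,x_\alpha)+\eta_\alpha(y_\alpha-x_\alpha)\ln\frac{x_\alpha}{x'_\alpha}\Big],\tag{11}$$

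where
$$E_z=(l_2-l_1)\big[\varphi_2-\varphi_0-u(f_1-f_0)\big]+(l_1-l_0)\big[\varphi_2-\varphi_1+u(f_2-f_1)\big]$$
and $\eta_\alpha=\omega_\alpha-\sum_{z:\ell(z)=\alpha}c(z)x'_{f(z)}$. By (4), $0\le\eta_\alpha\le\omega_\alpha$.

*Step 2: one leaf.* Put
$$M^2=f_0+f_1+f_2+\tfrac1n,\qquad \delta_j=|\sqrt{f_j}-\sqrt{f_{j-1}}|\le M,$$
$$P=|\sqrt{l_2}-\sqrt{l_1}|+|\sqrt{l_1}-\sqrt{l_0}|.$$
For $p\in(0,1]$ we have $\sqrt p\,|\ln p|\le(\ln n+1)\sqrt{\max(p,1/n)}$. This is immediate for $p\ge1/n$. Otherwise it follows from $\sqrt{np}\,\ln(1/(np))\le1$. Differentiating $\varphi(\xi^2)$ and $\xi^2$ in $\xi$ now gives
$$|\varphi_j-\varphi_{j-1}|+|f_j-f_{j-1}|\le\Gamma M\delta_j\qquad(j=1,2).$$
Also $|l_2-l_1|+|l_1-l_0|\le2\sqrt{l_0}P+P^2$. By the inequality of arithmetic and geometric means,
$$|E_z|\le\Gamma M(\delta_1+\delta_2)(2\sqrt{l_0}P+P^2)\le\tfrac14l_0(\delta_1^2+\delta_2^2)+(8\Gamma^2+2\Gamma)M^2P^2.$$
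From $l_1\le2l_0+2P^2$ we get $\frac12l_0\delta_2^2\ge\frac14l_1\delta_2^2-\frac12M^2P^2$. Using $\mathrm{kl}(f_2,f_1)\ge\delta_2^2$ and $\Gamma\ge4$, we conclude that

$$l_0\mathrm{kl}(f_2,f_1)+E_z\ge\tfrac14l_1\delta_2^2-\tfrac14l_0\delta_1^2-9\Gamma^2M^2P^2.\tag{12}$$

*Step 3: charging the leaders.* Let $K_\alpha=\mathrm{kl}(y_\alpha,x_\alpha)+\mathrm{kl}(x_\alpha,x'_\alpha)$. By (3), $P^2\le2K_{\ell(z)}$, and the term containing $\eta_\alpha$ in (11) is at least $-\omega_\alpha K_\alpha$. Applying (4) to $x'$, $x$, $y$ and $x^0\ge1/n$ gives
$$\sum_{z:\ell(z)=\alpha}c(z)M^2\le4\omega_\alpha.$$
So the last terms of (11) and (12) together cost at most
$$(72\Gamma^2+1)\sum_\alpha\omega_\alpha K_\alpha=\frac{\lambda+1}2\sum_\alpha\omega_\alpha K_\alpha.$$
What remains is exactly $\Psi(y,x)-\Psi(x,x')$. ■

**Theorem 1.** *For any orientation and load of width $W$, and every $T\ge1$,*
$$\mathrm{gap}(\bar x^T)\le\frac{(\lambda+1)(W+1)\ln n+3\ln n+2}{T}=O\Big(\frac{W\log^3n}T\Big).$$

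**Proof.** Let $\Phi_t(x)=r(x)-\langle G^t,x\rangle$ and $x^{-1}=x^0$. For all $t\ge0$ and $y\in X$,

$$\langle\nabla\Phi_t(x^t),y-x^t\rangle=\langle e(x^{t-1},x^t),y-x^t\rangle.\tag{13}$$

Both sides vanish for $t=0$. For $t\ge1$, this is Lemma 1 for iteration $t-1$ with (8) substituted. Lemma 2 then gives
$$\Phi_t(y)-\Phi_t(x^t)\ge\Psi(y,x^t)-\Psi(x^t,x^{t-1}).$$
Apply this with $y=x^{t+1}$ for $t<T$, and with an arbitrary $y$ for $t=T$. Since $\langle g(x),x\rangle=0$, we have $\Phi_t(x^{t+1})=\Phi_{t+1}(x^{t+1})$. Both sides therefore telescope, giving $\Phi_T(y)-\Phi_0(x^0)\ge\Psi(y,x^T)$.Equivalently,
$$\sum_{t=1}^T\langle g(x^t),y\rangle+\Psi(y,x^T)\le D(y,x^0).\tag{14}$$

It remains to bound $D(y,x^0)$. By (6) and $x^0\ge1/n$, the second term of (7) contributes at most $(\lambda+1)(W+1)\ln n$. A leaf with leader $\ell$ and follower $f$ contributes $c(z)$ times
$$y_\ell\,\mathrm{kl}(y_f,x^0_f)+(y_\ell-x^0_\ell)(y_f-x^0_f)\ln x^0_f\le(y_\ell y_f+y_\ell x^0_f+x^0_\ell y_f)\ln n+y_\ell x^0_f.$$
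By (1), these contributions sum to at most $3\ln n+2$. Drop $\Psi\ge0$ in (14) and maximize over $y$. ■

We now choose the orientation. A strategy can reach only a few information sets that a balanced strategy rarely reaches, so their sequences are cheap leaders. Elsewhere, the balanced strategy bounds how far the player can steer her opponent.

**Theorem 2.** *Every game has an orientation and a load with $W\le4\sqrt{|\mathcal I|}$, computable with one traversal. With this choice, coupled ICFR reaches gap $\epsilon$ in $O(\sqrt{|\mathcal I|}\log^3n/\epsilon)$ traversals.*

**Proof.** Let $m(Ia)$ count the acting player's information sets that come after $Ia$, and let $m(I)=\sum_am(Ia)$. The balanced plan $\mu$ plays $a$ with probability $m(Ia)/m(I)$, or uniformly if $m(I)=0$. Every $\mu_{p(I)}$ is positive. We claim that

$$\sum_{I\in\mathcal I}\frac{x_{p(I)}}{\mu_{p(I)}}\le|\mathcal I|\qquad\text{for all }x\in X.\tag{15}$$

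Consider this sum over $I$ and its descendants, with both reach probabilities counted from $I$. If $\sigma$ is a behavior profile for $x$, induction from the bottom bounds it by
$$1+\sum_{a:m(Ia)>0}\sigma(a|I)\frac{m(I)}{m(Ia)}\,m(Ia)\le1+m(I).$$
Summing over the players' first information sets proves (15).

Let $\theta=|\mathcal I|^{-1/2}$. Call a sequence $\alpha$ *common* if $\mu_\alpha\ge\theta$. Call $Ia$ an *exit* if $\mu_{p(I)}\ge\theta>\mu_{Ia}$, and *rare* if $\mu_{p(I)}<\theta$. Every sequence has exactly one of these types. Orient each leaf by the first rule that applies:

1. If it has a rare sequence, a rare sequence leads.
2. If it has an exit, an exit leads. Of two exits, the one played earlier leads.
3. Otherwise, player $0$ leads.

*Rare sequences.* Set $w_\alpha=1$, which satisfies (4) because $k_\alpha\le1$. By (15), their total contribution to $\langle w,x\rangle$ is
$$\sum_{I:\mu_{p(I)}<\theta}x_{p(I)}\le\theta|\mathcal I|.$$

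*Exits.* For an exit $Ia$ of player $i$, set $w_{Ia}=\pi_I(\mu)/\theta$. Suppose $Ia$ leads a leaf below $h\in I$. The opponent's final sequence is either common or an exit played after $h$. In both cases $\alpha_{-i}(h)$ is common. The leaves below $h$ thus contribute at most $c(h)\le c(h)\mu_{\alpha_{-i}(h)}/\theta$ to the left side of (4), which proves (4).

The sum of $x_{Ia}\pi_I(\mu)$ over the exits of player $i$ is the expected number of exits she plays when using $x$ against $\mu$. She plays at most one, because $\mu$ never increases along her sequences. So the exits of both players contribute at most $2/\theta$.

*Common sequences.* Set $w_\alpha=k_\alpha(\mu)/\theta$ for player $0$, and $w_\alpha=0$ for player $1$. A leaf oriented by rule 3 has $x_{f(z)}\le1\le\mu_{f(z)}/\theta$, so (4) holds. By (1), these sequences contribute at most $1/\theta$.

Altogether $W\le\theta|\mathcal I|+3/\theta=4\sqrt{|\mathcal I|}$. One traversal computes $\pi(\mu)$ and $k(\mu)$, and Theorem 1 gives the rate. ■

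### 3.3. Space Complexity

The orientation of Theorem 2 need not be stored leaf by leaf. It is determined by the types of the two sequences and the order in which they were played.

**Theorem 3.** *Given the orientation rule and a load with $W=O(n)$, an iteration takes one traversal and $O(n)$ further operations. It stores $O(n)$ numbers, plus $O(1)$ for each node on the current path. Numbers with $O(\log(|H|T))$ bits suffice, at the cost of adding $O(1/T)$ to the gap.*

**Proof.** We store the current plan, the sum of the plans, $G^t$, $\beta$, $\omega$ and the temporary values in (8)–(10). Each node adds $O(1)$ terms to $g$, $\nabla r$ and $\pi$, and each term depends only on that node and the stored plan. Steps (9)–(10) take linear time.

For finite precision, store rounded logarithmic weights and regard $\sigma^t$ as their exact normalization. Rounding then affects the analysis only through an error in (13) and through the final average. If the errors in (13) are at most $1/T$ through step $t$, then (14) holds at time $t$ with an additional $1$ on the right.

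Taking $y=x^0$ gives $\Psi(x^0,x^t)\le2t+1$. Since $\omega_{Ia}$ and $x^0_{Ia}$ are at least $1/n$, this implies $|\ln x^t_{Ia}|=O(n^2t)$. Also $\tau_I\ge1/n$, and (10) is a log-sum-exp, which is 1-Lipschitz in the values $s(a|I)$. Hence all quantities in the next iteration, and their sensitivities to rounding, are polynomial in $|H|T$. The stated precision keeps the next error below $1/T$. ■

## 4. Limits of CFR Variants

Instant updates can be combined with discounting, prediction or skipped iterations. We now bound all such variants at once.

A **traversal solver** knows the tree, the information sets and the chance probabilities. It sees the payoffs only as it visits the leaves, in a depth-first order fixed with the tree. It keeps $S$ bits from one leaf to the next and may perform any computation in between. Randomness is free, and its final memory and random string determine its output.

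### 4.1. Hidden Pointers

Let $\mathcal V$ be a set of size $q$. A **random layer** consists of a uniformly random map $F:\mathcal V\to\mathcal V$ and $N$ tables $B_j:\mathcal V^2\to\{0,1\}$. Each cell $(V,V')$ independently receives a uniform owner in $[N]$ and a fair coin. If $V'=F(V)$, every table holds $1$ in that cell. Otherwise the owner's table holds the coin and the other tables hold $0$.

Party $j$ sees $B_j$, and the parties write on a shared board. Let $\Delta(\,\cdot\mid E)$ be the total variation distance from uniform of a conditional law given $E$. The next proof follows the information method of Bar-Yossef et al. (2004).

**Lemma 3.** *For a deterministic protocol whose transcript $\Pi$ has $C$ bits,*
$$\frac1q\sum_{V}\mathbb E\,\Delta(F(V)\mid\Pi)\le\frac{6N\sqrt C}q.$$

**Proof.** Fix $F$, a cell with $V'\ne F(V)$, and the owners of all other cells. Let $P_b$ be the transcript law when this cell holds $b\in\{0,1\}^N$. The other coins are independent and each is seen by at most one party. So $P_b(\Pi)$ is a product of $N$ factors, the $j$-th depending only on $\Pi$ and $b_j$.

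Writing $\mathbf e_j$ for the unit vectors, we get $P_{\mathbf 1}/P_{\mathbf 0}=\prod_jP_{\mathbf e_j}/P_{\mathbf 0}$ wherever $P_{\mathbf 0}>0$. For nonnegative numbers, $(1-\prod_ja_j)_+\le\sum_j(1-a_j)_+$. Taking expectations under $P_{\mathbf 0}$ gives
$$\mathrm{TV}(P_{\mathbf 0},P_{\mathbf 1})\le\Theta:=\sum_j\mathrm{TV}(P_{\mathbf 0},P_{\mathbf e_j}).$$
The actual law is a mixture of $P_{\mathbf 0}$ and the $P_{\mathbf e_j}$, so it is within $2\Theta$ of $P_{\mathbf 1}$. Put $\Theta=0$ when $V'=F(V)$.

Given $F$ and all owners, the coins are independent. Their mutual informations with $\Pi$ therefore sum to at most $C$. By Pinsker's inequality, a cell with $V'\ne F(V)$ and owner $j$ has information at least $\frac12\mathrm{TV}(P_{\mathbf 0},P_{\mathbf e_j})^2$. By Cauchy–Schwarz, $\mathbb E\,\Theta\le N\sqrt{2C}/q$ for a uniform cell.

Let $Q_{V,\mathcal U}$ be the transcript law when the all-ones cells of row $V$ are placed at the set $\mathcal U$. For independent uniform $V,V',V''$, convexity gives
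$$\mathbb E\,\mathrm{TV}(Q_{V,\{V''\}},Q_{V,\{V',V''\}})\le2N\sqrt{2C}/q.$$
By symmetry and the triangle inequality, $\mathbb E\,\mathrm{TV}(Q_{V,\{V''\}},Q_{V,\{V'\}})\le6N\sqrt C/q$. The left side of the lemma equals $\mathbb E\,\mathrm{TV}(Q_{V,\{V''\}},\mathbb E_{V'}Q_{V,\{V'\}})$, so convexity finishes the proof. ■

Now take $R$ independent layers $(F_i,B_{i,1},\dots,B_{i,N})$. Fix $V_0$ and let $V_i=F_i(V_{i-1})$. There are two groups of $N$ parties, and party $(\chi,j)$ holds $B_{i,j}$ for all $i\equiv\chi\pmod2$. In phase $i$, only the group that does not hold layer $i$ may write. We use the induction of Nisan & Wigderson (1993).

**Lemma 4.** *A deterministic protocol with $R$ phases and $C$ bits satisfies $\mathbb E\,\Delta(V_R\mid\Pi)\le6RN\sqrt C/q$.*

**Proof.** Let $E_i$ consist of the first $i$ phases and $V_0,\dots,V_{i-1}$. Put $d_i=\mathbb E\,\Delta(V_i\mid E_i)$, so $d_1=0$.

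Fixing $E_i$ imposes separate conditions on the inputs of the two groups, so these inputs remain independent. Given $E_i$, both $V_i$ and phase $i+1$ depend only on the group holding layer $i$. They are therefore independent of $F_{i+1}$. Thus $d_{i+1}$ is the expectation of $\Delta(F_{i+1}(V)\mid E_i)\in[0,1]$, evaluated at $V=V_i$.

Replacing $V_i$ by an independent uniform $V$ changes this expectation by at most $d_i$. Also, $E_i$ is determined by $\Pi$ and the layers other than $i+1$. Further conditioning cannot decrease the expected distance, so we may fix those layers and apply Lemma 3. This gives $d_{i+1}\le d_i+6N\sqrt C/q$. Finally, $E_R$ contains $\Pi$. ■

### 4.2. Hard Games of Small Width

Let $k\ge2$ be a power of two and let $L\ge3$ be odd. Set
$$R=kL,\qquad N=8L,\qquad \rho=\lceil\log_2(8L(\log_2k+2))\rceil.$$
Let $\mathcal V$ be the set of symmetric $d\times d$ matrices over $\mathbb F_2$, with $V_0=0$. The value of the game will reveal the top-left entry of $V_R$.

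The game compares pointers by short fingerprints (Freivalds, 1979). To **query** a player at position $i$, chance draws a fresh uniform seed $U\in\mathbb F_2^{\rho\times d}$ and shows $(i,U)$ to her alone. She privately answers $Y\in\mathbb F_2^{\rho\times d}$. Her **claim** is the set $\{V:UV=Y\}$, and it is true if it contains $V_i$. Two answers $(U,Y)$ and $(U',Y')$ **agree** if $YU'^\top=UY'^\top$.

Position $kb$ belongs to player $0$ for odd $b$ and to player $1$ for even $b$. The players remember everything they see and do. Play proceeds as follows.

1. Chance draws $(\chi,j)\in\{0,1\}\times[N]$ uniformly and never reveals it. It then secretly draws a uniform block $b\in[L]$. Set $\mathrm{lo}=k(b-1)$ and $\mathrm{hi}=kb$. The owner of $\mathrm{hi}$ is the *defender*, and the other player is the *challenger*.
2. Each player is queried at the end of the block that she owns. If $b=1$, the challenger's answer is replaced by the true answer $0$. The *disputed claim* is the defender's claim, except that for $b=L$ it is the set of matrices with top-left entry $1$.
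3. The block is announced, and the defender is queried at $\mathrm{lo}$.
4. For $\log_2k$ rounds, both players are queried at the midpoint and told whether they agree. If they do, the midpoint becomes $\mathrm{lo}$. Otherwise it becomes $\mathrm{hi}$, and the defender's new claim becomes the disputed claim.
5. Now $\mathrm{hi}=\mathrm{lo}+1$. The challenger privately names $V\in\mathcal V$, and the defender privately names $V'\in\mathcal V$.

The first applicable rule decides the outcome.

- (a) The defender loses if her answer in step 3 disagrees with the challenger's answer in step 2.
- (b) The defender wins if $V$ lies outside her claim at the final position $\mathrm{lo}$.
- (c) Otherwise she wins exactly when $V'$ lies in the disputed claim and $B_{\mathrm{hi},j}(V,V')=1$.

A losing defender pays $1$ to the challenger if $\mathrm{hi}\equiv\chi\pmod2$. All other payoffs are zero. The tables $B$ affect only the payoffs.

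**Lemma 5.** *This game has width at most $k$. Its value to player $0$ is at least $-1/(8L)$ if $V_R$ has top-left entry $1$, and at most $-3/(8L)$ otherwise.*

**Proof.** Let player $0$ lead every leaf. For each of her final sequences $\alpha$, let $w_\alpha$ be the probability of the block and of her own seeds recorded in $\alpha$. Set $w=0$ elsewhere. This is a load. Given a pure strategy, a block and her seeds, her final sequence is determined by the $\log_2k$ announcements in step 4. Hence $W\le k$.

An *honest* player answers truthfully and names $V_{\mathrm{lo}}$ as challenger or $V_{\mathrm{hi}}$ as defender. Fix an honest player and any pure strategy of her opponent. In the *ideal game*, two answers agree exactly when the opponent's answer is true. If the honest player defends, rule (b) of the ideal game applies exactly when $V\ne V_{\mathrm{lo}}$.

In the ideal game, the opponent's view is independent of the honest player's seeds. A real test differs from the ideal test only if such a seed annihilates a nonzero matrix independent of it. This has probability at most $2^{-\rho}$ for each of at most $\log_2k+2$ tests. The two games coincide until a test differs, so their outcomes differ with probability at most $1/(8L)$.

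The ideal game has two properties.

- An honest defender wins if her initial disputed claim and the challenger's answer in step 2 are true. Indeed, rule (a) does not apply and the disputed claim stays true. Either rule (b) applies, or $(V,V')=(V_{\mathrm{lo}},V_{\mathrm{hi}})$ and rule (c) gives a win.
- An honest challenger wins with probability at least $1-1/N$ if the initial disputed claim is false. Indeed, the disputed claim stays false. Unless rule (a) applies, the defender's claim at $\mathrm{lo}$ is true, so rule (b) does not apply. Any $V'$ in the disputed claim differs from $F_{\mathrm{hi}}(V_{\mathrm{lo}})$, so it succeeds for at most one value of $j$.

Suppose the opponent owns position $kb$, where $0<b<L$. In step 2 he cannot distinguish block $b$ from block $b+1$. His answer is therefore false with the same probability $p_b$ in both. He loses block $b$ with probability at least $p_b-1/N$.

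He wins block $b+1$ with probability at most $p_b$, provided the honest defender's claim is true. The two terms $p_b$ cancel in the expected payoff.

If $V_R$ has top-left entry $1$, let player $0$ be honest. All her claims are true, so her wins as challenger minus her losses as defender have expectation at least $-1/N$. Otherwise let player $1$ be honest. He additionally wins block $L$ with probability at least $1-1/N$, so his corresponding expectation is at least $1/L-1/N$. Passing to the real game costs at most $1/(8L)$, and the hidden parity $\chi$ halves all expected payoffs. ■

**Theorem 4.** *Let $0<\gamma<1$, and let $k$ be a power of two with $2\le k\le T$. There is a game tree with width at most $k$ and $\log n=O(\gamma^{-2}\log^4T)$ with the following property. For every traversal solver using $T$ traversals and at most $n^{2-\gamma}$ bits, there are payoffs on which its output satisfies*
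$$\mathrm{gap}>\frac{k}{80\,T}$$
*with probability at least $2/5$.*

**Proof.** Let $L$ be the least odd integer with $kL\ge2T+2$. Then $3\le L\le5T/k$. Take $d=\lceil C_0\gamma^{-1}\log_2^2T\rceil$ for a large absolute constant $C_0$, so $q=2^{d(d+1)/2}$.

Each player has at most $R\cdot4^{\rho d(\log_2k+2)}$ information sets in step 5, each with $q$ actions. Every sequence is a prefix of a final one. Hence $\log_2(n/q)=O(d\log^2T)$. For large $C_0$ we get $n\le q^{1+\gamma/4}$, and so $S=\lfloor n^{2-\gamma}\rfloor\le q^{2-\gamma/2}$.

Order the children of the root with $\chi=0$ first. Draw the layers at random and fix the solver's random string. Party $(\chi,j)$ knows every payoff below the corresponding child of the root. The parties simulate one traversal in two phases, each writing the solver's memory after finishing its subtree.

After $T$ traversals, the output is known to all parties. In two more phases, each party writes its contribution to the expected payoff, with total rounding error below $1/(16L)$. The protocol uses at most $R$ phases and $C\le2N(T+1)S$ bits.

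If the output has gap at most $1/(16L)$, Lemma 5 shows that comparing this payoff with $-1/(4L)$ reveals the top-left entry of $V_R$. By Lemma 4, any guess of that entry is correct with probability at most
$$\frac12+\frac{6RN\sqrt C}q\le\frac12+T^{O(1)}q^{-\gamma/4}\le\frac35$$
for large $C_0$. So the gap exceeds $1/(16L)\ge k/(80T)$ with probability at least $2/5$. This holds for every random string, and averaging gives fixed payoffs with the same failure probability. ■

## 5. Comparison Results

Table 1 lists worst-case guarantees for methods that store a constant number of tables.

*Table 1: Traversals sufficient for gap $\epsilon$, omitting logarithmic factors.*

| Method | Traversals |
|---|---|
| CFR; stated bound for ICFR (Li et al., 2019) | $\lvert\mathcal I\rvert^2\lvert A\rvert/\epsilon^2$ |
| Dilated entropy (Farina et al., 2022; Fan et al., 2024) | $\lvert\mathcal I\rvert/\epsilon$ |
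| Coupled ICFR | $\sqrt{\lvert\mathcal I\rvert}/\epsilon$ |

**Optimality.** On the games of Theorem 4, Theorem 1 gives gap $k\,\mathrm{polylog}(T)/T$ for fixed $\gamma$. The optimal rate in terms of the width is therefore $\tilde\Theta(W/T)$ for $T\ge W$. Increasing the memory from nearly linear to nearly quadratic does not change it. This is consistent with the faster rate for matrix games, because the hard games have more than $T$ information sets.

**Games of smaller width.** Letting one player lead every leaf gives $W\le\min_i\max_{x\in X_i}\|x\|_1$. In poker, the load $w_\alpha=\sum_{z:\ell(z)=\alpha}c(z)$ bounds $W$ by the number of terminal betting sequences, whatever the size of the deck.

The freedom to change leaders also matters. Suppose a public coin selects one player, who openly picks one of $m$ actions, after which the opponent picks one of two replies. Both players have $m2^m$ reduced pure strategies. Letting the first mover lead gives $W=1$.

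**Tightness of Theorem 2.** Consider the alternating binary perfect-information tree of depth $2D$, which has $4^D-1$ information sets. A sequence leads at most two leaves, so there are at least $4^D/2$ leaders. Each has load at least $1$ and reach $2^{-D}$ under uniform play. Hence $W\ge\frac12\sqrt{|\mathcal I|}$.

## 6. Conclusion

Instant updates with a coupled regularizer solve every two-player zero-sum perfect-recall game in $\tilde O(\sqrt{|\mathcal I|}/\epsilon)$ traversals, using a constant number of tables. The underlying rate $\tilde O(W/T)$ is optimal up to logarithms, regardless of how a solver updates during a traversal.

The exponent $1/2$ is sharp for the width, but we have not proved it optimal for algorithms as a function of $|\mathcal I|$ alone. Theorem 4 assumes a fixed traversal order and does not cover methods that choose which branches to sample. The constants are not optimized, and we make no empirical claim.

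## References

Assadi, S., Chen, Y., and Khanna, S. Polynomial pass lower bounds for graph streaming algorithms. *STOC*, 2019.

Bai, Y., Jin, C., Mei, S., and Yu, T. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

Boob, D., Sawlani, S., and Wang, D. Faster width-dependent algorithm for mixed packing and covering LPs. *NeurIPS*, 2019.

Brown, N. and Sandholm, T. Solving imperfect-information games via discounted regret minimization. *AAAI*, 2019.

Fan, Z., Kroer, C., and Farina, G. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. *NeurIPS*, 2024.

Farina, G., Kroer, C., and Sandholm, T. Stochastic regret minimization in extensive-form games. *ICML*, 2020.

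Farina, G., Lee, C.-W., Luo, H., and Kroer, C. Kernelized multiplicative weights for 0/1-polyhedral games. *ICML*, 2022.

Feige, U. and Kilian, J. Making games short. *STOC*, 1997.

Freivalds, R. Fast probabilistic algorithms. *MFCS*, 1979.

Hoda, S., Gilpin, A., Peña, J., and Sandholm, T. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 2010.

Jambulapati, A. and Tian, K. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. *NeurIPS*, 2023.

Karmarkar, I., O'Carroll, L., and Sidford, A. Solving matrix games with near-optimal matvec complexity. *arXiv:2601.02347*, 2026.

Li, H., Hu, K., Qi, Y., and Song, L. Efficient CFR for imperfect information games with instant updates. *ICML Workshop on Real-World Sequential Decision Making*, 2019.

Liu, W., Jiang, H., Li, B., and Li, H. Equivalence analysis between counterfactual regret minimization and online mirror descent. *ICML*, 2022.

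Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

Rakhlin, A. and Sridharan, K. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

Sherman, J. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

Tammelin, O. Solving large imperfect information games using CFR+. *arXiv:1407.5042*, 2014.

Zinkevich, M., Johanson, M., Bowling, M., and Piccione, C. Regret minimization in games with incomplete information. *NeurIPS*, 2007.
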